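# The Round Complexity of Federated Learning With Min–Max and Max-Norm Quantized Broadcasts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning (FL) in which the server quantizes each global model update, keeps no record of the rounding error, and broadcasts the result. For a model with $d$ parameters and a fixed number of quantization levels, existing worst-case guarantees are slower than lossless training by a factor of order at least $\sqrt d$. We ask how much of this loss remains when the devices may process the same broadcasts in any way. We consider smooth, strongly convex losses with exact gradients, one local step and a lossless uplink.

For the min–max quantizer of Amiri, Gündüz, Kulkarni and Poor, we give a device rule that reaches relative accuracy $\delta$ in $O(\kappa^3\log^2 d\,\log(1/\delta))$ rounds, where $\kappa$ is the condition number. The rule relies on the message carrying the sign of every entry, however small.

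For the closely related max-norm quantizer, which discards the signs of entries rounded to zero, no such rule exists. With a fixed number of levels, fixed $\kappa\ge2$ and $1/d\le\delta\le1/100$, the optimal number of rounds over all adaptive randomized device rules is $\exp\big(\Theta(\sqrt{\log d\,\log\log d})\big)$.

## 1 Introduction

In FL, $M$ devices train a common model with the help of a parameter server (PS). They minimize $F(\theta)=\sum_{m=1}^M p_mF_m(\theta)$ over $\theta\in\mathbb R^d$, where $F_m$ is the loss at device $m$ and the nonnegative weights $p_m$ sum to one.

The lossy FL (LFL) algorithm of Amiri, Gündüz, Kulkarni and Poor [1] reduces the cost of the PS-to-device link. The PS rounds the magnitudes of the entries of the global model update to $q+1$ levels, placed between the smallest and the largest magnitude. The devices add the rounded vector to their model. The resulting convergence bound contains the factor $\varepsilon d/(4q^2)$, where $\varepsilon\in[0,1]$ measures the skewness of the updates. The authors observe small values of $\varepsilon$ numerically, but their assumptions do not guarantee this. A single large entry makes the grid coarse for all the others.

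The devices, however, choose the point at which the next update is computed, and so they can influence its shape. We therefore keep the PS unchanged and ask how many rounds the best device rule needs.

**Related work** The quantizer in [1] is a variant of QSGD [2]. So is the max-norm quantizer, whose case $q=1$ is used in TernGrad [3]. Both are unbiased, with relative variance at most $\omega=\min\{d/(4q^2),\sqrt d/q\}$. Dense vectors with one dominant entry are known to be difficult for them [4]. Compressed gradient descent needs $O((1+\omega)\kappa\log(1/\delta))$ rounds [5], and acceleration replaces $\kappa$ by $\sqrt\kappa$ [6]. Analyses that treat rounding as a deterministic relative error below one require about $\frac12\log_2d$ bits per entry [7]. The guarantee for sign gradient descent in [8] also loses a power of $d$ in the worst case.

The lower bounds in [9, 10] use an unfavorable compressor, namely random sparsification, and so do not apply to a prescribed quantizer. Bounds that depend only on the number of bits [11, 12] cannot show a loss that grows with $d$ at a constant rate per entry. Indeed, a PS that may change its encoder can avoid polynomial losses by entropy coding or random rotation [2, 13]. Our question concerns a fixed encoder.

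**Our contributions** All results assume smooth, strongly convex losses, exact gradients and one local step. As in the analysis of [1], the uplink is lossless.

- With the broadcasts of [1], $O(\kappa^3\log^2d\,\log(1/\delta))$ rounds suffice for every $q\ge1$, with no assumption on skewness (Theorem 1).
- With max-norm broadcasts and fixed $q$, every device rule needs more rounds than any power of $\log d$, even for $\kappa=2$ and constant accuracy (Theorem 2).
- For fixed $\kappa\ge 2$ and $1/d\le\delta\le1/100$, this lower bound is attained up to the constant in its exponent, for all $q$ up to a small power of $d$ (Theorem 3).

To our knowledge, these are the first worst-case guarantees for either encoder, at fixed $q$ and on general smooth, strongly convex losses, that are subpolynomial in $d$.

Several ingredients are borrowed. Monitoring sign changes of partial derivatives is the idea behind Rprop [14]. Hiding random directions that must be found in order is a classical lower bound technique [15, 16]. Our new element is a tree in which small blocks of coordinates conceal larger ones. Theorem 3 uses soft thresholding at several scales, as in homotopy methods [17], together with the ordering from Ekeland's variational principle [18].

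**Notation** We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The Euclidean norm is $\|\cdot\|$. For $S\subseteq[d]$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. Floors act entrywise. The letters $c$ and $C$ denote positive universal constants.

## 2 Lossy Broadcasting With General Device Rules

### 2.1 Global Model Broadcasting

In round $t=0,1,\dots$, the devices hold a common model $\hat\theta(t)$. Each takes one gradient step and returns its update exactly. The PS forms $\theta(t+1)=\hat\theta(t)-\eta(t)\nabla F(\hat\theta(t))$ and quantizes $\theta(t+1)-\hat\theta(t)$ with fresh randomness. We consider two quantizers, defined in Appendix A.

- The *min–max* quantizer of [1] sends the largest and smallest magnitudes, a sign bit for every entry, and a level for every entry.
- The *max-norm* quantizer rounds each entry of its input $x$ at random to an adjacent multiple of $\|x\|_\infty/q$ and sends the resulting vector.

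Both commute with scaling, so we regard the broadcast as a quantized version of $\nabla F(\hat\theta(t))$.

A *device rule* starts from $\hat\theta(0)=0$ and chooses $\hat\theta(t+1)$ as any measurable function of the broadcasts so far and of shared randomness. After $T$ rounds it outputs $\hat\theta(T)$. This includes the update of LFL with any learning rates, as well as momentum, averaging, clipping and noise injection. The rule has unlimited memory and computation.

### 2.2 Sign Tracking at the Devices

Our rule for min–max broadcasts moves all coordinates against their gradient signs and retires a coordinate when its sign changes. Every step has the same Euclidean length, so the remaining coordinates move faster as others retire.

Let $s(y)\in\{-1,1\}^d$ be the sign bits received when the devices hold $y$, so that $s_j(y)\,\partial_jF(y)\ge0$. Let $L$, $\mu$ and $\kappa$ be as in Assumption 1 below, and put $\ell=1+\ln d$.

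> **Algorithm 1** $\mathrm{Pass}(x,r)$
>
> 1. Set $n=\lceil4\kappa\ell\rceil$, $y_0=x$, $s=s(x)$ and $S_0=[d]$.
> 2. For $i=0,\dots,n-1$:
>    - set $y_{i+1}=y_i-\dfrac rn\,\dfrac{s_{S_i}}{\sqrt{|S_i|}}$;
>    - set $S_{i+1}=\{j\in S_i: s_j(y_{i+1})=s_j\}$;
>    - if $S_{i+1}=\emptyset$, *abort* and return $x$.
> 3. Return $(x+y_n)/2$.

A pass takes at most $n+1$ rounds. Although it observes no function values, it certifies either a small gradient or a decrease of the loss.

**Lemma 1.** *Let Assumption 1 hold. If $\mathrm{Pass}(x,r)$ aborts, then $\|\nabla F(x)\|\le Lr$. Otherwise it returns a point $x'$ with $F(x')\le F(x)-\mu r^2/(16\ell)$.*

The proof is in Appendix B. The *sign tracking rule* starts with $x=0$ and $r=\sqrt d\,\|\nabla F(0)\|_\infty/L$, which it reads from the first broadcast. It repeats $x\leftarrow\mathrm{Pass}(x,r)$, halves $r$ after each abort, and outputs the current $x$ when its rounds run out.

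## 3 Convergence Analysis

### 3.1 Preliminaries

**Assumption 1.** *The loss $F$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The devices know $L$ and $\mu$, and $\kappa=L/\mu$.*

Let $F^*$ be the minimum of $F$. We use the standard inequalities

$$2\mu\,(F(x)-F^*)\le\|\nabla F(x)\|^2\le2L\,(F(x)-F^*).\tag{1}$$

The *round complexity* is the least $T$ for which some device rule achieves

$$F(\hat\theta(T))-F^*\le\delta\,(F(0)-F^*)\tag{2}$$

with probability at least $2/3$, for every $F$ satisfying Assumption 1. We denote it by $R_{\rm mm}$ for min–max broadcasts and by $R_{\max}$ for max-norm broadcasts. Finally, let

$$\psi(d,q)=\frac{\ln d\,\ln\ln d}{\ln q+\sqrt{\ln d\,\ln\ln d}}.$$

### 3.2 Round Complexity

The next three theorems are proved in Appendices C, D and F, respectively.

**Theorem 1.** *For all $d\ge1$, $q\ge1$ and $0<\delta<1$,*

$$R_{\rm mm}\le C\kappa^3(1+\ln d)^2\ln(2/\delta).$$

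*The sign tracking rule achieves (2) within this many rounds with probability one.*

This improves on the accelerated bound of [6] once $\sqrt d/q$ exceeds a constant multiple of $\kappa^{5/2}\ln^2d$.

**Theorem 2.** *There are universal constants $c>0$ and $d_0$ such that, for $d\ge d_0$, $1\le q\le d^{\,c}$, $\kappa\ge2$ and $\delta\le1/100$,*

$$R_{\max}\ge\exp\big(c\,\psi(d,q)\big).$$

*This remains true if the PS also broadcasts the exact value $F(\hat\theta(t))$ in every round.*

**Theorem 3.** *For each $\kappa$ there is a constant $C_\kappa$ such that, for $d\ge16$, $1\le q\le d$ and $1/d\le\delta<1$,*

$$R_{\max}\le\exp\big(C_\kappa\,\psi(d,q)\big).$$

**Corollary 1.** *Fix $q\ge1$ and $\kappa\ge2$, and let $\delta=1/d$. As $d\to\infty$,*

$$R_{\rm mm}=(\ln d)^{\Theta(1)},\qquad R_{\max}=\exp\Big(\Theta\big(\sqrt{\ln d\,\ln\ln d}\big)\Big).$$

The lower bound on $R_{\rm mm}$ is a counting argument, given in Appendix G.

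**Origin of the exponent** To read the small entries of a gradient through the max-norm quantizer, the devices must first cancel the large ones. That is an optimization problem of the same kind on fewer coordinates, and each step of progress can create a fresh one. If consecutive scales differ by a factor $B$, the recursion has depth of order $\ln d/\ln B$ and polylogarithmic branching. Alternatively, the devices can see across one scale by averaging a number of broadcasts polynomial in $B/q$. Balancing the two costs gives $\psi$.

**Impact of the sign bits** When the update has a zero entry, the two quantizers reconstruct vectors with the same distribution. Their messages then differ only in the signs of the entries rounded to zero, which the update of LFL does not use. Sign tracking reads only the signs and one initial magnitude. Hence these signs account for the gap in Corollary 1, and Theorem 1 cannot follow from unbiasedness and the variance bound $\omega$ alone.

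**Choice of $q$** For fixed $\kappa\ge2$, $\delta=1/d$ and $q\le d$, Theorems 2 and 3 show that $R_{\max}$ is polylogarithmic exactly when $\ln q=\Omega(\ln d)$. In the worst case, one sign bit per entry is therefore more useful than $o(\log d)$ bits per entry of max-norm quantization.

**Impact of error compensation** LFL omits error compensation at the PS [1, Remark 1]. With max-norm broadcasts, no device rule can make up for this omission. Let $q\ge2$, and suppose instead that the PS repeatedly quantizes its residual while the devices wait. After $\lceil\log_q(2\sqrt d)\rceil$ rounds, they hold an estimate $\hat g$ of the gradient $g$ with $\|\hat g-g\|\le\|g\|/2$. The step $-\hat g/L$ lowers $F$ by at least $3\|g\|^2/(8L)$. So for fixed $q$, $\kappa$ and $\delta$, such a PS needs $O(\log d)$ rounds, against the bound of Theorem 2.

## 4 Conclusion

For smooth, strongly convex losses with exact gradients, one local step and a lossless uplink, the broadcasts of LFL do not force a polynomial dependence on the dimension. A different device rule reduces it to $\log^2d$. For the max-norm quantizer with fixed $q$ and $\kappa\ge2$, the optimal dependence lies strictly between polylogarithmic and polynomial, and we have determined it up to the constant in the exponent.

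The lower bound is asymptotic and its constants are large. We have not optimized the dependence on $\kappa$. Stochastic gradients and multiple local steps remain open.

## A Stochastic Quantization

Let $q\ge1$ be an integer, and let $U$ have independent entries uniform on $[0,1)$.

For $x\in\mathbb R^d$, put $x_{\max}=\max_j|x_j|$ and $x_{\min}=\min_j|x_j|$. The min–max message [1, Appendix A] consists of these two numbers, bits $s_j\in\{-1,1\}$ with $s_jx_j\ge0$ for all $j\in[d]$, and the levels

$$\left\lfloor q\,\frac{|x_j|-x_{\min}}{x_{\max}-x_{\min}}+U_j\right\rfloor\in\{0,\dots,q\}.$$

The levels are zero if $x_{\max}=x_{\min}$.

The max-norm message is the vector

$$\Delta\lfloor x/\Delta+U\rfloor,\qquad \Delta=\|x\|_\infty/q,\tag{3}$$

or zero if $x=0$. It determines $\Delta$. Its errors are independent and centered, and each lies in an interval of length $\Delta$.

We treat the transmitted scales as exact real numbers, including in the lower bounds.

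## B Proof of Lemma 1

Suppose the pass aborts. For each $j$, some visited point $y_i$ satisfies $s_j\partial_jF(y_i)\le0\le s_j\partial_jF(x)$. Hence

$$|\partial_jF(x)|\le\sum_i|\partial_jF(y_{i+1})-\partial_jF(y_i)|,$$

where the sum runs over all steps taken. There are at most $n$ steps, each of length $r/n$. Minkowski's inequality gives

$$\|\nabla F(x)\|\le\sum_i\|\nabla F(y_{i+1})-\nabla F(y_i)\|\le Lr.$$

Now suppose the pass does not abort. By the definition of $S_i$, we have $\langle\nabla F(y_i),s_{S_i}\rangle\ge0$. By smoothness, each step raises $F$ by at most $Lr^2/(2n^2)$, so

$$F(y_n)\le F(x)+Lr^2/(2n).$$

The sets $S_i$ are nested, so we may relabel the coordinates to make each an initial segment of $[d]$. Let $w_j=s_j/\sqrt j$. Then $\|w\|^2\le\ell$ and $\langle w,s_{S_i}\rangle\ge\sqrt{|S_i|}$. Thus $\langle w,x-y_n\rangle\ge r$, which gives $\|x-y_n\|^2\ge r^2/\ell$. By strong convexity,

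$$F\Big(\frac{x+y_n}2\Big)\le\frac{F(x)+F(y_n)}2-\frac\mu8\|x-y_n\|^2\le F(x)+\frac{Lr^2}{4n}-\frac{\mu r^2}{8\ell}.$$

The claim follows from $n\ge4\kappa\ell$. ∎

## C Proof of Theorem 1

Let $E_0=F(0)-F^*$, which we may assume is positive, and let $r_0$ be the initial radius. Phase $k\ge0$ consists of the passes with $r=r_k=2^{-k}r_0$. Put $e_k=L^2r_k^2/(2\mu)=4^{-k}e_0$. By (1), $E_0\le e_0\le d\kappa E_0$.

The loss never increases from one pass to the next. By Lemma 1 and (1), phase $k$ ends with $F(x)-F^*\le e_k$. It therefore begins with $F(x)-F^*\le\min\{E_0,4e_k\}$. Each pass that does not abort lowers $F$ by at least $e_k/(8\kappa^2\ell)$. So phase $k$ contains at most

$$1+8\kappa^2\ell\,\min\{E_0/e_k,4\}$$

passes.

Condition (2) holds after the first phase with $e_k\le\delta E_0$, which takes at most $2+\log_4(d\kappa/\delta)$ phases. Over the phases with $e_k\ge E_0$, the ratios $E_0/e_k$ sum to at most $4/3$. At most $1+\log_4(1/\delta)$ phases remain. The total is $O(\kappa^2\ell\ln(2/\delta))$ passes, each of $O(\kappa\ell)$ rounds. ∎

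## D Proof of Theorem 2

We construct a random loss with $\frac23I\preceq\nabla^2F\preceq\frac43I$ with high probability. Multiplying it by $3\mu/2$ gives Assumption 1 for any $\kappa\ge2$.

**The tree.** Let $A\ge4$ and $0<\rho\le1/4$ be the universal constants of Lemma 2 below. The integers $b\ge2$ and $K\ge1$ are chosen at the end.

The nodes are the words $\nu=i_1\cdots i_k$ over $[b]$ with $0\le k\le K$. The children of an internal node $\nu$ are $\nu1,\dots,\nu b$. The number of nodes $N$ satisfies $b^K\le N\le2b^K$. Number them $0,\dots,N-1$ in post-order: first the subtrees of the children from left to right, then the node itself. The root has number $N-1$. Set

$$B=\lceil12000\,N^3q\,\rho^{-b}\ln d\rceil.\tag{4}$$

Each node $\nu=i_1\cdots i_k$ has:

- its own block of $n_\nu=B^{2(K-k+1)}$ coordinates, on which $x$ has component $x_\nu$;
- an amplitude $a_\nu=\rho^{i_1+\dots+i_k}$;
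- an independent hidden vector $v_\nu\sim\mathcal N(0,I/n_\nu)$ in its block.

We say that $x$ *hits* $\nu$ if $\|x_\nu-a_\nu v_\nu\|<a_\nu/2$.

**The loss.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $r_j=\frac12-2^{-j-2}$ for $j\ge0$.

If $\nu$ is empty or consists only of ones, its *gate* is $G_\nu\equiv1$. Otherwise, write $\nu$ uniquely as a word $\sigma$, followed by a letter $i\ge2$, followed by $j\ge0$ ones. Its *key* is the node $p=\sigma(i-1)$, so that $a_\nu=\rho^{j+1}a_p$. Its gate is

$$G_\nu(x)=\chi\left(\frac{\|x_p/a_p-v_p\|-r_j}{r_{j+1}-r_j}\right).$$

The gates are smooth and have three immediate properties.

- **(G1)** If $\nu$ is internal and $G_\nu(x)>0$, then $G_{\nu1}(x)=1$.
- **(G2)** If $\|x_p-a_pv_p\|\le a_p/4$, every gate with key $p$ equals $1$ at $x$.
- **(G3)** If $x$ does not hit $p$, every gate with key $p$ vanishes near $x$.

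Define

$$F(x)=\frac12\|x\|^2-\sum_\nu\alpha_\nu(x)\langle v_\nu,x_\nu\rangle,\qquad \alpha_\nu(x)=a_\nu\,G_\nu(x)\,\chi\Big(\frac{\|x_\nu\|}{Aa_\nu}-1\Big).\tag{5}$$

Let $\mathcal E$ be the event that $\|v_\nu\|\le2$ for all $\nu$. By Gaussian concentration, $\mathbb P(\mathcal E^c)\le Ne^{-B^2/2}\le1/20$. The next three lemmas are proved in Appendix E.

**Lemma 2.** *For suitable universal $A$ and $\rho$, the following holds on $\mathcal E$. We have $\frac23I\preceq\nabla^2F\preceq\frac43I$ everywhere. If $G_\nu(x)=1$, then*

$$\|(\nabla F(x))_\nu\|\ge\tfrac23\|x_\nu-a_\nu v_\nu\|.$$

*The minimizer $x^*$ has $x^*_\nu=a_\nu v_\nu$ for every $\nu$ and vanishes outside the blocks.*

**Lemma 3.** *On $\mathcal E$, let $\nu$ have number at least one. Suppose that $x$ does not hit the node numbered just before $\nu$, and that $\alpha_\nu(x)>0$. Then*

$$\|\nabla F(x)\|_\infty\ge\frac{\rho^bB\,a_\nu}{6\sqrt{n_\nu}}.$$

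**Lemma 4.** *Let $v\sim\mathcal N(0,I_n/n)$. Suppose a deterministic procedure makes at most $n/4$ adaptive, exact linear measurements of $v$ and outputs $z$. Then, for all $\lambda,\gamma>0$,*

$$\mathbb P(\|z-v\|^2\le\gamma)\le e^{\lambda\gamma n/2}(1+\lambda)^{-3n/8}.$$

**The nodes are found in order.** Fix a device rule with $T\le N-1$ rounds. Let $\mathcal G_t$ be the event that, for every $s\le t$, the point $\hat\theta(s)$ hits no node with number at least $s$. Let $\mathcal G_{-1}$ be the sure event.

Fix $t\le T$ and a node $\nu$ with number at least $t$. Write $v=v_\nu$ and $n=n_\nu$. We bound the probability of

$$\mathcal B_{t,\nu}=\mathcal E\cap\mathcal G_{t-1}\cap\{\hat\theta(t)\text{ hits }\nu\}.$$

Let $s<t$ and $x=\hat\theta(s)$. On $\mathcal G_s$, the point $x$ hits neither $\nu$ nor its predecessor. By (G3), the terms of (5) with key $\nu$ vanish near $x$. Since $\alpha_\nu$ does not involve $v$,

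$$\nabla F(x)=\Psi\big(x,\langle v,x_\nu\rangle\big)-\alpha_\nu(x)\,v,\tag{6}$$

where the function $\Psi$ is determined by the other hidden vectors. Likewise, $F(x)$ depends on $v$ only through $\langle v,x_\nu\rangle$.

Let $\Delta_s$ and $U_s$ be the scale and the uniform vector used in (3) in round $s$. Define the integer vector

$$D_s=\big\lfloor\nabla F(x)/\Delta_s+U_s\big\rfloor-\big\lfloor\Psi(x,\langle v,x_\nu\rangle)/\Delta_s+U_s\big\rfloor,$$

with $D_s=0$ if $\Delta_s=0$. On $\mathcal G_s$, it is supported on the block of $\nu$ and vanishes if $\alpha_\nu(x)=0$.

For real $y,y'$ and a uniform $U$, we have $\mathbb E|\lfloor y+U\rfloor-\lfloor y'+U\rfloor|=|y-y'|$. Condition on the hidden vectors and on everything before $U_s$ is drawn. On $\mathcal E\cap\mathcal G_s$, if $\alpha_\nu(x)>0$, then Lemma 3 and $\|v\|_1\le2\sqrt n$ give

$$\mathbb E_{U_s}\|D_s\|_1=\frac{\alpha_\nu(x)\|v\|_1}{\Delta_s}\le\frac{12\,qn}{\rho^bB}.$$

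Put $h=n/(100\ln d)$. By Markov's inequality and (4),

$$\mathbb P\Big(\mathcal E\cap\mathcal G_{t-1}\cap\Big\{\sum_{s<t}\|D_s\|_1>h\Big\}\Big)\le\frac{1200\,Nq\ln d}{\rho^bB}\le\frac1{10N^2}.\tag{7}$$

For the remaining case, condition instead on the other hidden vectors, the shared randomness and all the $U_s$. These are independent of $v$.

An *advice string* lists, for each $s<t$, an index $j_s\in[d]$ and an integer vector $D'_s$ on the block of $\nu$, subject to $\sum_s\|D'_s\|_1\le h$. Our parameters will satisfy $nN\le d$. The number of advice strings is then at most

$$d^N(2nN+1)^h\le d^{N+2h}\le e^{n/25}.$$

Each advice string defines a procedure that replays the device rule. In round $s$, at its current point $x$, the procedure does the following.

1. It measures $\langle v,x_\nu\rangle$. If $j_s$ lies in the block of $\nu$, it also measures that entry of $v$.
2. It computes entry $j_s$ of the right side of (6), and sets $\Delta$ to its magnitude divided by $q$.
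3. It gives the rule the message $\Delta(\lfloor\Psi/\Delta+U_s\rfloor+D'_s)$, or zero if $\Delta=0$, together with the value of $F$ computed from $\langle v,x_\nu\rangle$.

After $t$ rounds it outputs $z=x_\nu/a_\nu$. It has made at most $2N\le n/4$ measurements. By Lemma 4 with $\lambda=1$ and $\gamma=1/4$, we have $\|z-v\|<1/2$ with probability at most $e^{-n/8}$.

Suppose that $\mathcal B_{t,\nu}$ occurs and that $\sum_{s<t}\|D_s\|_1\le h$. Take $D'_s=D_s$, and let $j_s$ index a largest entry of $|\nabla F(\hat\theta(s))|$. This advice string reproduces the true run, so its output satisfies $\|z-v\|<1/2$. A union bound over advice strings, combined with (7), gives

$$\mathbb P(\mathcal B_{t,\nu})\le\frac1{10N^2}+e^{-n/12}.$$

There are at most $N^2$ pairs $(t,\nu)$, and $n\ge B^2$. Hence $\mathbb P(\mathcal E\cap\mathcal G_T^c)\le3/20$.

It follows that, for some fixed hidden vectors in $\mathcal E$, the event $\mathcal G_T$ has probability at least $4/5$. On this event the output does not hit the root, whose amplitude is $1$. By Lemma 2,

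$$F(\hat\theta(T))-F^*\ge\tfrac13\cdot\tfrac14,\qquad F(0)-F^*\le\tfrac23\cdot4\sum_\nu a_\nu^2\le\tfrac{16}3.$$

Here we used $\sum_\nu a_\nu^2\le\sum_{k\ge0}(\rho^2/(1-\rho^2))^k\le2$. The ratio of the two gaps is at least $1/64>\delta$. Therefore $R_{\max}\ge N$.

**Choice of parameters.** Let

$$u=\ln q+\sqrt{\ln d\,\ln\ln d},\qquad b=\lceil\sqrt{\ln d}\,\rceil,\qquad K=\lfloor c_1\ln d/u\rfloor,$$

with $0<c_1\le1$. For large $d$, we have $\frac12\ln\ln d\le\ln b\le\ln\ln d$, and so $\ln N\le\ln2+u$. By (4), $\ln B\le C_1u$ for a universal $C_1\ge1$ that does not depend on $c_1$. Take $c_1=1/(5C_1)$.

If $q\le d^{c_1/2}$ and $d$ is large, then $K\ge1$. Moreover,

$$N\max_\nu n_\nu\le B^{2K+3}\le B^{5K}\le d,$$

so the blocks fit in $\mathbb R^d$ and $nN\le d$, as required. Finally, $\ln N\ge K\ln b\ge c_1\psi(d,q)/4$. ∎

## E Proofs of Lemmas 2–4

**Proof of Lemma 2.** Write the term of $\nu$ in (5) as $G_\nu f_\nu$, where

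$$f_\nu(x)=a_\nu\langle v_\nu,x_\nu\rangle\,\chi\big(\|x_\nu\|/(Aa_\nu)-1\big).$$

The cutoff varies only where $Aa_\nu\le\|x_\nu\|\le2Aa_\nu$ and vanishes beyond that range. So on $\mathcal E$,

$$|f_\nu|\le CAa_\nu^2,\qquad\|\nabla f_\nu\|\le Ca_\nu,\qquad\|\nabla^2f_\nu\|\le C/A.$$

Suppose $\nu$ has key $p$ and $j$ trailing ones. Its gate varies only where $\|x_p/a_p-v_p\|\ge1/4$, over a range of width $2^{-j-3}$. Hence $\|\nabla G_\nu\|\le C2^j/a_p$ and $\|\nabla^2G_\nu\|\le C4^j/a_p^2$.

Put $\beta_j=2^ja_\nu/a_p=\rho(2\rho)^j\le\rho2^{-j}$. By the product rule, for every $z$,

$$|z^\top\nabla^2(G_\nu f_\nu)z|\le C\big(\|z_\nu\|^2/A+\beta_j\|z_\nu\|\|z_p\|+A\beta_j^2\|z_p\|^2\big).$$

Only the first term appears if $\nu$ has no key. For each $j$, a given node is the key of at most one node with $j$ trailing ones. Summing over $\nu$ gives

$$\|\nabla^2F-I\|\le C\,(1/A+2\rho+2A\rho^2).$$

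Choosing $A$ large and then $\rho$ small makes this at most $1/3$.

Suppose $G_\nu(x)=1$, and let $x'$ be $x$ with block $\nu$ replaced by $a_\nu v_\nu$. The gate $G_\nu$ does not depend on this block, so $G_\nu(x')=1$. Near $x'$, the cutoff in $f_\nu$ equals $1$ because $A\ge4$, and the gates with key $\nu$ are constant by (G2). Thus $(\nabla F(x'))_\nu=0$. Strong convexity within the block gives the stated inequality.

At $x^*$, all gates equal $1$ by (G2). The same computation then gives $\nabla F(x^*)=0$. ∎

**Proof of Lemma 3.** In post-order, every leaf except the first comes immediately after its key. If $\nu$ were a leaf, (G3) would give $\alpha_\nu(x)=0$. So $\nu$ is internal, and its predecessor is $\nu b$.

Since $x$ does not hit $\nu b$, there is a least $i\in[b]$ with $\|x_{\nu i}-a_{\nu i}v_{\nu i}\|\ge a_{\nu i}/4$. We have $G_{\nu i}(x)=1$, by (G1) if $i=1$ and by (G2) otherwise. Lemma 2 gives

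$$\|(\nabla F(x))_{\nu i}\|\ge a_{\nu i}/6\ge\rho^ba_\nu/6.$$

This block has $n_\nu/B^2$ coordinates, and the claim follows. ∎

**Proof of Lemma 4.** We may orthonormalize the measurement directions as they are chosen. By induction and rotation invariance, conditionally on the results, the projection of $\sqrt n\,v$ onto their orthogonal complement is a standard Gaussian vector $Z$ of dimension $k\ge3n/4$. The output is fixed under this conditioning. For any fixed $y$,

$$\mathbb E\,e^{-\lambda\|Z-y\|^2/2}\le(1+\lambda)^{-k/2}.$$

Markov's inequality completes the proof. ∎

## F Proof of Theorem 3

In this appendix, let

$$B=\max\{q,e^{\sqrt{\ln d\ln\ln d}}\}\ge2,\qquad H=\lceil\log_2(32d\kappa)\rceil,\qquad K=\lceil\log_B\sqrt{2d\kappa}\,\rceil.$$

An *estimate* at $x$ is a vector $\hat g$ with

$$\|\hat g-\nabla F(x)\|_\infty\le\|\nabla F(x)\|_\infty/(8HB).\tag{8}$$

We first give a deterministic method that uses estimates, and then obtain estimates by averaging.

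**A potential.** For $\lambda\ge0$, let $\mathcal T_\lambda(g)_j=\operatorname{sign}(g_j)(|g_j|-\lambda)_+$, and define

$$\Phi_\lambda(x)=F(x)-\min_y\{F(y)+\lambda\|y-x\|_1\}.$$

Clearly $0\le\Phi_\lambda(x)\le F(x)-F^*$. Replacing $F(y)$ by its upper and lower quadratic bounds at $x$ gives

$$\frac{\|\mathcal T_\lambda(\nabla F(x))\|^2}{2L}\le\Phi_\lambda(x)\le\frac{\|\mathcal T_\lambda(\nabla F(x))\|^2}{2\mu}.\tag{9}$$

By the triangle inequality, for $\beta\ge0$,

$$F(x')+\lambda\|x'-x\|_1\le F(x)-\beta\quad\Longrightarrow\quad\Phi_\lambda(x')\le\Phi_\lambda(x)-\beta.\tag{10}$$

Call the move from $x$ to $x'$ a *$\lambda$-descent* if the premise of (10) holds with $\beta=0$. A sequence of $\lambda$-descents is a $\lambda$-descent. A $\lambda$-descent is also a $\lambda'$-descent for every $\lambda'\le\lambda$.

**The recursion.** Suppose a bound $E\ge F(x)-F^*$ is known. It remains valid under descents. Put $\lambda_k=B^k\sqrt{\mu E/(4d)}$.

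For $k=K,\dots,0$, we construct a procedure $\mathrm{Flatten}_k$ that performs a $\lambda_k$-descent and ends with $\|\nabla F(x)\|_\infty\le2\lambda_k$. Since $2\lambda_K\ge\sqrt{2LE}$, inequality (1) shows that $\mathrm{Flatten}_K$ may do nothing.

For $k<K$, let $\zeta=\lambda_k/(4H)$. Initialize $\lambda=\lambda_k$ and $E'=E$. Repeat the following until $E'$ has been halved $H$ times.

1. Set $x\leftarrow\mathrm{Flatten}_{k+1}(x)$.
2. Obtain an estimate $\hat g$ at $x$, and set $w=\mathcal T_{\lambda+\zeta}(\hat g)$.
3. If $\|w\|^2\le\mu E'$, set $\lambda\leftarrow\lambda+2\zeta$ and $E'\leftarrow E'/2$. Otherwise set $x\leftarrow x-w/L$.

Throughout, $\lambda_k\le\lambda\le\frac32\lambda_k\le\lambda_{k+1}$. We check that the invariant $\Phi_\lambda(x)\le E'$ is preserved.

Step 1 is a $\lambda$-descent, so it does not increase $\Phi_\lambda$. After it, $g=\nabla F(x)$ satisfies $\|g\|_\infty\le2B\lambda_k$, and (8) gives $\|\hat g-g\|_\infty\le\zeta$. Hence $w_jg_j\ge0$ and

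$$(|g_j|-\lambda-2\zeta)_+\le|w_j|\le(|g_j|-\lambda)_+.$$

In the first case of Step 3, the left inequality and (9) give $\Phi_{\lambda+2\zeta}(x)\le E'/2$. In the second case, smoothness and the right inequality give

$$F(x-w/L)+\lambda\|w/L\|_1\le F(x)-\frac1L\sum_j|w_j|(|g_j|-\lambda)+\frac{\|w\|^2}{2L}\le F(x)-\frac{E'}{2\kappa}.$$

So the invariant holds, and every move is a $\lambda_k$-descent. By (10), the second case occurs at most $2\kappa$ times for each value of $E'$. The loop therefore runs at most $I=(2\kappa+1)H$ times.

At the end, (9) gives $\|\mathcal T_\lambda(\nabla F(x))\|^2\le2LE\,2^{-H}\le\lambda_0^2/4$. Thus

$$\|\nabla F(x)\|_\infty\le\tfrac32\lambda_k+\tfrac12\lambda_0\le2\lambda_k,$$

which completes the induction.

**Counting rounds.** The procedure $\mathrm{Flatten}_0$ uses at most $(I+1)^K$ estimates. By (1), it ends with $F(x)-F^*\le4d\lambda_0^2/(2\mu)=E/2$.

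The first broadcast supplies the initial bound $E=d\|\nabla F(0)\|_\infty^2/(2\mu)$, which is at most $d\kappa(F(0)-F^*)$. Repeating $\mathrm{Flatten}_0$ and halving $E$ therefore achieves (2) with at most

$$W=\lceil\log_2(d\kappa/\delta)\rceil\,(I+1)^K$$

estimates.

To obtain an estimate, the devices stay at $x$ for

$$J=\lceil(8HB/q)^2\ln(6dW)\rceil$$

rounds and average the broadcasts. By Hoeffding's inequality, a given entry violates (8) with conditional probability at most

$$2\exp\big(-2Jq^2/(8HB)^2\big)\le\frac1{3dW}.$$

The rule stops after at most $W$ estimates, and all of them are valid with probability at least $2/3$. Hence $R_{\max}\le1+WJ$.

It remains to bound $W$ and $J$. Since $q\le d$ and $d\ge16$, we have $\psi\ge\frac12\ln\ln d\ge\frac12$. Also, $\ln B\ge\frac12(\ln q+\sqrt{\ln d\ln\ln d})$. For fixed $\kappa$ and $\delta\ge1/d$, this gives

$$\ln W=O\big((1+\ln d/\ln B)\ln\ln d\big)=O(\psi).$$

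Finally, either $B=q$, or $\ln(B/q)\le\sqrt{\ln d\ln\ln d}\le2\psi$. In both cases $\ln J=O(\psi)$. ∎

## G Proof of Corollary 1

Theorems 1–3 give every claim except the lower bound on $R_{\rm mm}$. For this we use a standard counting argument, as in [19].

Let $F(\theta)=\frac\mu2\|\theta-v\|^2$ with $v\sim\mathcal N(0,I_d/d)$, and let $T\le d/8$. For each round, give as advice the signs, the levels, and the indices of a largest and a smallest magnitude. The broadcast can then be reproduced from two linear measurements of $v$.

If $\|v\|\le2$, condition (2) requires $\|\hat\theta(T)-v\|^2\le4/d$. Condition on the shared randomness, and apply Lemma 4 with $\gamma=4/d$ and $\lambda=d/4$ to each advice string. The probability of (2), averaged over $v$, is at most

$$e^{-d/2}+\big(d^2(2q+2)^d\big)^T\,e^{d/2}\,(4/d)^{3d/8}.$$

This tends to zero if $T\le c\ln d/\ln(2q+2)$ for a small enough $c$. Hence $R_{\rm mm}=\Omega(\ln d)$ for fixed $q$. ∎
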